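# Optimal Estimation of Homophily without Community Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the additive-covariate stochastic block model, edges depend on latent communities and on homophily in observed discrete covariates. The homophily coefficients are usually estimated after the communities have been recovered. We ask how well they can be estimated when the communities are correlated with the covariates but may be too faint to recover. Under the log link, with $n$ nodes, $K$ communities and average degree of order $d$, we prove that the minimax rate is
$$d^{-1/2}\,n^{-1/(4K-2)},$$
provided that one covariate level contains every community. This holds from arbitrarily small constant degree up to dense networks. The rate is attained by extrapolating path counts, with no clustering step. With a different tuning, the same estimator attains the oracle rate $(nd)^{-1/2}$ for each fixed model, even at bounded degree. The lower bound follows from a general theorem: weakly structured networks whose small tree densities agree are close in total variation.

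## 1 Introduction

People who share an observed trait may be linked more often because of that trait, or because it is correlated with latent communities. The additive-covariate stochastic block model (ACSBM) [14, 10] contains both mechanisms and measures the first by a coefficient vector $\beta$. Hehir, Niu and Slavković [10] show that spectral clustering recovers its communities perfectly when the parameters are fixed and degrees are at least polylogarithmic. They note that $\beta$ can then be estimated by regression, treating the estimated communities as known.

Communities that are too faint to recover can still bias this regression by far more than its standard error. This suggests a question about the model itself: *how accurately can observed homophily be separated from latent structure when we cannot count on finding that structure?*

We answer this question up to constant factors. Separation is possible at any positive constant degree, but it has a polynomial cost. For a dense network with two communities, for example, the best uniform error is of order $n^{-2/3}$, compared with $n^{-1}$ when the communities are known.

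Section 2 defines the model and expresses $\beta$ through path counts. Section 3 gives the estimator. Section 4 states the bounds, with proofs in Appendix A, and Section 5 describes the least favorable networks. Section 6 discusses limitations.

**Related Work.** The closest papers are [10] and Mele et al. [14], who prove a central limit theorem for a spectral estimator of $\beta$. Both fix the parameters and rely on perfect clustering. Huang et al. [12] assume covariates independent of the communities, which removes the confounding studied here. Zeleneev [18] treats nonparametric latent heterogeneity by finding nodes with similar latent characteristics. Armstrong et al. [2] obtain guarantees for panel regression that are uniform over weak latent factors. Their correction exploits high-rank variation in the regressor, whereas a discrete homophily regressor has bounded rank.

Several of our tools have precedents. Bickel et al. [4] estimate block models from tree counts at bounded degree, under nondegeneracy conditions. Kong and Valiant [13] estimate a first spectral moment from higher ones by polynomial approximation, an idea that we adapt. The exponent $1/(4K-2)$ is known for estimating $K$-component mixtures from independent observations [11, 17], where lower bounds come from matching moments. A network has a moment for every tree, and its observations are dependent. The standard proofs of indistinguishability for block models [15, 3] compare them with a network that has no latent structure. That comparison is unavailable here, because both of our hypotheses have detectably overdispersed degrees.

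**Contribution.** To our knowledge, this is the first determination of the minimax rate for homophily in the ACSBM. The upper bound requires no rank condition, no separation between communities, and no growth of the degree. The main tool for the lower bound, Theorem 2, applies to general block models.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\mathbb I(\cdot)$ be the indicator function. The exponential of a matrix is taken element-wise. We write $\|\cdot\|_{L^p}$ for the norm of a random variable, TV for total variation distance, KL for Kullback–Leibler divergence, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Constants $c,C>0$ may change from line to line and never depend on $n$ or on the sparsity.

## 2 Network Model and Representation

We use the log link, as in the theory of [10].

**Definition 1.** Let $(\theta_i,Z_i)$, $i\in[n]$, be i.i.d. from a distribution $\mathbf P_{\theta Z}$ on $[K]\times[L_1]\times\dots\times[L_M]$. Let $B\in\mathbb R^{K\times K}$ be symmetric and $\beta\in\mathbb R^M$. The undirected network $Y$ is an *ACSBM* with sparsity $\alpha_n$ if, given $\theta$ and $Z$,
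$$
Y_{ij}\overset{ind}\sim\mathrm{Bernoulli}\Big(\alpha_n\exp\Big(B_{\theta_i\theta_j}+\sum_{m=1}^M\beta_m\mathbb I(Z_{im}=Z_{jm})\Big)\Big),\qquad i<j.
$$
We observe $(Y,Z)$, and we write $d=n\alpha_n$.

Call $\mathbf 1=(1,\dots,1)$ the *reference level*, and let $z^{(m)}$ be the level obtained by changing its $m$-th entry to 2. Suppose that $\pi_k=\mathbf P(\theta_i=k\mid Z_i=\mathbf 1)$ is positive for all $k$. Put
$$
A=\sqrt d\,e^{\beta_1+\dots+\beta_M}\exp(B),\qquad \Pi=\operatorname{diag}(\pi),
$$
and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Pi^{1/2}A\Pi^{1/2}$. On this scale, the threshold for spectral detection of a community is of order one.

### 2.1 Path Averages

To estimate $\beta_m$, we compare edges within level $z^{(m)}$ with paths that leave this level, pass through the reference level, and return.

**Definition 2.** Fix $m\in[M]$ and $J\ge1$. Using only $Z$, split the nodes at level $z^{(m)}$ into halves $S,S'$. Split the reference nodes into $J$ classes of a common size $N$, discarding fewer than $J$ nodes. A *transversal* is a sequence of reference nodes from distinct classes. Let $X=(\sqrt d/\alpha_n)Y$. For $0\le\ell\le J$, the *path average* $\hat W_\ell$ is the average of
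$$X_{i_0i_1}X_{i_1i_2}\cdots X_{i_\ell i_{\ell+1}}$$
over $i_0\in S$, $i_{\ell+1}\in S'$ and transversals $(i_1,\dots,i_\ell)$.

**Proposition 1.** *Let $\mathcal F$ be generated by $Z$ and the communities of the nodes in $S\cup S'$. There are $\mathcal F$-measurable weights with $\sum_a|w_a|\le1/\min_k\pi_k$ such that*
$$
\mathbf E[\hat W_0\mid\mathcal F]=\sum_{a=1}^Kw_a\lambda_a,\qquad
\mathbf E[\hat W_\ell\mid\mathcal F]=e^{-2\beta_m}\sum_{a=1}^Kw_a\lambda_a^{\ell+1}\quad(1\le\ell\le J).
$$

Extrapolating the second formula to $\ell=0$ gives
$$W^*:=e^{-2\beta_m}\sum_aw_a\lambda_a=e^{-2\beta_m}\,\mathbf E[\hat W_0\mid\mathcal F].\tag{1}$$
Thus $e^{2\beta_m}$ is the ratio of the edge density within level $z^{(m)}$ to the density predicted by longer paths.

## 3 Proposed Estimation Procedure

Let $F(x)=\sum_\ell F_\ell x^\ell$ have degree at most $J$, with $F(0)=1$. By Proposition 1,
$$
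\mathbf E\Big[-\sum_{\ell\ge1}F_\ell\hat W_\ell\;\Big|\;\mathcal F\Big]=W^*-e^{-2\beta_m}\sum_aw_a\lambda_aF(\lambda_a).\tag{2}
$$
A root of $F$ at $\lambda_a$ therefore removes the bias due to that eigenvalue. Roots near zero inflate the coefficients, so we ignore eigenvalues below a threshold $\tau$. Large eigenvalues amplify the noise, which we counter by using multiple roots.

Let $\omega=n^{1/(8K+4)}$, and let $h(x)$ be the least integer $h\ge0$ with $|x|\le\omega^h$. Given the parameter bound $b$ of Section 4, define the set of candidate spectra and their polynomials by
$$
\mathcal Y=\big\{y\in[-e^b\sqrt d,\,e^b\sqrt d]^K:\ y_1\ge e^{-b}\sqrt d\big\},\qquad
p_y(x)=\prod_{a:\,|y_a|\ge\tau}\Big(1-\frac x{y_a}\Big)^{2^{h(y_a)}}.
$$

> **Algorithm 1** (Path extrapolation)
>
> **Input:** $Y$, $Z$, $K$, $\alpha_n$, $b$, an index $m$, and a threshold $\tau\in(0,1]$.
>
> *Part 1: Count paths.* Set $J=2K\cdot2^{h(e^b\sqrt d)}$ and compute $\hat W_0,\dots,\hat W_J$.
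>
> *Part 2: Extrapolate.* For $y,y'\in\mathcal Y$, let $F=p_yp_{y'}$ and $\hat W(y,y')=-\sum_{\ell\ge1}F_\ell\hat W_\ell$.
>
> *Part 3: Eliminate the unknown spectrum.* Set $\hat W^*=\inf_{y\in\mathcal Y}\sup_{y'\in\mathcal Y}\hat W(y,y')$.
>
> **Return** $\hat\beta_m=\frac12\log(\hat W_0/\hat W^*)$ clipped to $[-b,b]$, or $0$ if this is undefined.

Part 2 is designed to be accurate whenever *either* candidate is the true spectrum $\lambda$. Since $\hat W(y,y')$ is symmetric and $\lambda\in\mathcal Y$,
$$\inf_y\hat W(\lambda,y)\le\hat W^*\le\sup_y\hat W(\lambda,y).\tag{3}$$
Part 3 therefore inherits this accuracy without estimating any eigenvalue.

**Remark 1.** For large $n$ we have $J\le K2^{4K+4}$, and $J\le4K$ if $d\le n^{1/(4K+3)}$. For fixed $K$, dynamic programming over sets of classes, as in color coding [1], performs Part 1 in time linear in the size of the network. Part 3 is a semialgebraic problem whose dimension and degree are bounded in terms of $K$. Only the order of $\alpha_n$ is needed, since constant factors can be absorbed into $B$.

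## 4 Rate Results

**Setting.** Fix $M\ge1$, integers $K,L_1,\dots,L_M\ge2$, and constants $b,\eta,d_0>0$. The parameters $(\mathbf P_{\theta Z},B,\beta)$ may vary with $n$.

**Assumptions.**

- **(C1)** $d\ge d_0$ and $\alpha_n\le e^{-b}/2$.
- **(C2)** $\max_{k,l}|B_{kl}|+\sum_m|\beta_m|\le b$.
- **(C3)** $\mathbf P(\theta_i=k,Z_i=\mathbf 1)\ge\eta$ for every $k$, and $\mathbf P(Z_i=z^{(m)})\ge\eta$ for every $m$.

We assume (C1) throughout and let $\mathcal P$ be the set of parameters satisfying (C2) and (C3). Every fixed model covered by [10] belongs to $\mathcal P$ for some $b$ and $\eta$. Some overlap between levels is necessary: if $\theta_i=Z_{i1}$, then $\beta_1$ can be absorbed into $B$.

Let $\lambda_{(\tau)}$ be the largest of the numbers $|\lambda_a|$ that are less than $\tau$, or zero if there is none. We first bound the error of Part 2.

**Lemma 1.** *Assume (C1)–(C3), let $n$ be large, and condition on $\mathcal F$. If $\min(|S|,|S'|,N)\ge\eta n/(4J)$, then*
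$$
\Big\|\sup_{y\in\mathcal Y}|\hat W(\lambda,y)-W^*|\Big\|_{L^2}\le C\big(\lambda_{(\tau)}+\tau^{2-2K}n^{-1/2}\big).
$$

Combining this with (1) and (3) gives the upper bound.

**Theorem 1.** *There is a constant $C=C(K,b,\eta,d_0)$ such that, for all large $n$, all parameters in $\mathcal P$ and all $\tau\in(0,1]$,*
$$
\|\hat\beta_m-\beta_m\|_{L^2}\le\frac C{\sqrt d}\big(\lambda_{(\tau)}+\tau^{2-2K}n^{-1/2}\big).
$$
*In particular, $\tau=n^{-1/(4K-2)}$ gives an error of at most $2C\,d^{-1/2}n^{-1/(4K-2)}$.*

If the parameters are fixed, each $\lambda_a$ is a constant times $\sqrt d$. Then $\lambda_{(\tau)}=0$ for small $\tau$, which proves the following.

**Corollary 1.** *For fixed parameters in $\mathcal P$ and any sufficiently small constant $\tau$, we have $\|\hat\beta_m-\beta_m\|_{L^2}=O((nd)^{-1/2})$. If $d\to\infty$, one may take $\tau=1$.*

This is the rate available when $\theta$ is observed. It holds even at bounded degree, where a positive fraction of the nodes are isolated and consistent clustering is impossible.

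For the lower bound we need a way to compare two block models. Give each node a fixed, observed color $z_i\in\{1,2\}$. A *kernel model* $(\nu,H)$ consists of distributions $\nu_1,\nu_2$ on a finite set $\mathcal X$ and a symmetric function $H:\mathcal X^2\to[-1,1]$. At strength $\delta>0$, it generates independent hidden types $x_i\sim\nu_{z_i}$ and edges
$$Y_{ij}\overset{ind}\sim\mathrm{Bernoulli}\big(\alpha_n(1+\delta H(x_i,x_j))\big).$$
The *density* of a forest $T$ with colored vertices is
$$t(T)=\mathbf E\prod_{uv\in T}H(x_u,x_v),$$
where the types are drawn independently according to the colors. Adjacent vertices may share a color.

**Theorem 2.** *Let $P,P'$ be the laws of $Y$ under two kernel models on $\mathcal X$ with the same colors, sparsity and strength. Let $\Delta_k$ be the largest difference between their densities over colored trees with $k$ edges, and put $\varepsilon=\delta\sqrt d$. For each integer $r\ge2$ there are $\varepsilon_0,C>0$, depending only on $r$, $|\mathcal X|$ and $d_0$, such that for $\varepsilon\le\varepsilon_0$,*
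$$
\mathrm{TV}(P,P')\le C\Big(\varepsilon+\sqrt n\,\varepsilon^r+\sqrt n\sum_{k=1}^{r-1}\varepsilon^k\Delta_k\Big).
$$

The proof reveals the edges one at a time. Belief propagation [6] approximates the conditional probability of each edge, and its expansion in $\delta$ involves the model only through tree densities.

Section 5 gives two ACSBMs with $K$ communities that have different homophily but agree on every tree with at most $2K-2$ edges. Theorem 2 then shows that Theorem 1 is sharp.

**Theorem 3.** *Suppose $\eta\le2^{-M}/(2K)$. For every $m$ and all large $n$,*
$$
c\,d^{-1/2}n^{-1/(4K-2)}\le\inf_{\tilde\beta_m}\ \sup_{\mathcal P}\ \|\tilde\beta_m-\beta_m\|_{L^2}\le C\,d^{-1/2}n^{-1/(4K-2)},
$$
*where the infimum is over all functions of $(Y,Z)$. The same holds if we also require, as in [10], that $\exp(B)$ has full rank and $\mathbf P_{\theta Z}$ is everywhere positive.*

A polynomial cost remains when every community is well represented at every level.

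**Theorem 4.** *Consider one binary covariate, and restrict $\mathcal P$ by requiring $\mathbf P_{\theta Z}(k,z)\ge\eta$ for all $(k,z)$.*

*(a) If $K=2$ and $\eta\le1/8$, the minimax rate is still $d^{-1/2}n^{-1/6}$.*

*(b) For every integer $r\ge2$, there are $K$ and $\eta>0$ for which the minimax error is at least $c\,d^{-1/2}n^{-1/(2r)}$ for large $n$.*

## 5 Least Favorable Networks

Let the covariate be uniform on $\{1,2\}$. We begin with two communities, labeled $x=\pm1$. Let the mean label be $\bar x_1=1/2$ at level 1 and $\bar x_2=-1/2$ at level 2. Consider the two models with edge probabilities
$$
\alpha_n\,\frac{1\pm\delta xx'}{1\pm\delta\bar x_z\bar x_{z'}}.\tag{4}
$$
The first has assortative communities and negative homophily. The second has disassortative communities and positive homophily. Their mean edge densities agree for every pair of levels, and their two-edge tree densities agree to leading order. The sign of the homophily first matters for trees with three edges.

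With $K$ communities we can postpone this to $r=2K-1$ edges. Give each node an angle $\varphi$, and write $c_a=\cos a\varphi$ and $c_a'=\cos a\varphi'$. Define
$$
H_0(\varphi,\varphi')=\sum_{a=1}^{K-1}\kappa_a(c_ac'_{a+1}+c_{a+1}c'_a),\qquad
\kappa_a=\begin{cases}(-1)^{a+1},&a\le K-2,\\(-1)^K/2,&a=K-1,\end{cases}
$$
$$
G(\varphi,\varphi')=1+\delta\,(2H_0-c_1-c_1'-\delta c_1c_1').
$$
The two models are as follows.

| | Angle at level 1 | Angle at level 2 | $e^\beta$ |
|---|---|---|---|
| Model I | uniform on $\{2\pi j/r:j\in[r]\}$ | $0$ | $1-\delta$ |
| Model II | uniform on $\{\pi+2\pi j/r:j\in[r]\}$ | $\pi$ | $1+\delta$ |

In each model, the communities are the $K$ values of $\cos\varphi$, and $\exp(B)=e^{-\beta}G$. Every community has probability at least $1/r$ at level 1.

**Proposition 2.** *For small $\delta$, and with levels as colors, Models I and II are kernel models of strength $4K\delta$. They give the same density to every colored tree with at most $2K-2$ edges.*

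## 6 Discussion

Estimating homophily in the ACSBM does not require recovering the communities. For a fixed model, path counts attain the rate that would be available if the communities were known. Faint communities prevent this from holding uniformly, and cost a factor of order $n^{(K-1)/(2K-1)}$. The two-point lower bound also applies to confidence intervals: intervals with the oracle width $O((nd)^{-1/2})$ cannot have 90% coverage throughout $\mathcal P$.

Our results concern the log link and fixed $K$. The constants grow quickly with $K$, and we have not evaluated Algorithm 1 numerically. The uniform and fixed-model guarantees use different thresholds. Finally, under the stronger overlap condition of Theorem 4, the exact exponent for $K\ge3$ remains open. Theorem 4(b) shows only that it cannot be bounded away from zero over all $K$.

## A Appendix

### A.1 Preliminaries

The two facts below are used in the proof of Theorem 2. Write $\alpha=\alpha_n$, and take $\varepsilon_0$ small enough that $\delta\le1/2$ and $32\varepsilon^2\le1$. Every edge probability $p$ in a kernel model then satisfies $p(1-p)\ge\alpha/8$.

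Put $\xi_{ij}=(Y_{ij}-\alpha)/(1-\alpha)$, so that $|\xi_{ij}|\le1$. The likelihood ratio of $\mathrm{Bernoulli}(\alpha(1+u))$ to $\mathrm{Bernoulli}(\alpha)$ is $1+u\xi_{ij}$. For a set $E$ of node pairs, let $Y_E=(Y_e)_{e\in E}$, and let $E-i$ consist of the pairs in $E$ that avoid $i$. We use the chain rules for KL and mutual information, and Pinsker's inequality $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu')$ [5].

**Fact 1.** *Let $u$ be a random vector and $\bar u$ a fixed vector in $[-1,1]^{n'}$, where $n'\le n$. Let $Q=\mathbf E\bigotimes_j\mathrm{Bernoulli}(\alpha(1+\delta u_j))$ and $\bar Q=\bigotimes_j\mathrm{Bernoulli}(\alpha(1+\delta\bar u_j))$. Then*
$$
\mathrm{KL}(Q\|\bar Q)\le\frac{C\varepsilon^2}n\sum_j(\mathbf Eu_j-\bar u_j)^2+\frac{C\varepsilon^4}{n^2}\sum_{j,l}\operatorname{Cov}(u_j,u_l)^2.
$$

*Proof.* Put $\bar p_j=\alpha(1+\delta\bar u_j)$ and $a_j=\alpha^2\delta^2/(\bar p_j(1-\bar p_j))\le8\varepsilon^2/n$. For an independent copy $u'$ of $u$, let $V=\sum_ja_j(u_j-\bar u_j)(u'_j-\bar u_j)$. Then $|V|\le1$, and
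$$
1+\chi^2(Q\|\bar Q)=\mathbf E\prod_j\big(1+a_j(u_j-\bar u_j)(u_j'-\bar u_j)\big)\le\mathbf Ee^V\le1+\mathbf EV+\mathbf EV^2.
$$
With $g_j=\mathbf Eu_j-\bar u_j$, we have $\mathbf EV=\sum_ja_jg_j^2\in[0,1]$ and
$$
\mathbf EV^2=\sum_{j,l}a_ja_l\big(\operatorname{Cov}(u_j,u_l)+g_jg_l\big)^2\le2\sum_{j,l}a_ja_l\operatorname{Cov}(u_j,u_l)^2+2\,\mathbf EV.
$$
The result follows because $\mathrm{KL}\le\chi^2$. ∎

**Fact 2.** *In any kernel model, fix $i$ and $p\ge2$. Let $U_j$ be functions of $Y_{E-i}$ with $\|U_j\|_{L^p}\le u$. Then, summing over $j$ with $ij\in E$,*
$$
\Big\|\delta\sum_j\xi_{ij}U_j\Big\|_{L^p}\le C_p\,\varepsilon u,\qquad
\Big\|\delta^a\sum_j|\xi_{ij}|^a|U_j|\Big\|_{L^p}\le C_{p,a}\,\varepsilon^au\quad(a\ge2).
$$

*Proof.* Rosenthal's inequality [16] states that independent centered variables satisfy
$$\mathbf E\Big|\sum V_j\Big|^p\le C_p\Big[\Big(\sum\mathbf EV_j^2\Big)^{p/2}+\sum\mathbf E|V_j|^p\Big].$$
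Given the types and $Y_{E-i}$, the $\xi_{ij}$ are independent and bounded by one, with $|\mathbf E\xi_{ij}|\le2\alpha\delta$ and $\mathbf E\xi_{ij}^2\le4\alpha$. Apply the inequality conditionally, then take expectations using Minkowski's inequality. The centered parts of $\sum\xi_{ij}U_j$ and $\sum\xi_{ij}^2|U_j|$ have norm at most $C(d^{1/2}+d^{1/p})u\le C\sqrt d\,u$. The conditional means have norms at most $2d\delta u$ and $4du$, respectively. Finally, $|\xi_{ij}|^a\le\xi_{ij}^2$ and $d\delta^a\le C\varepsilon^a$ for $a\ge2$, since $d\ge d_0$. ∎

### A.2 Proofs of Results

#### A.2.1 Representation

*Proof of Proposition 1.* Write $\Pi^{1/2}A\Pi^{1/2}=U\Lambda U^T$ with $U$ orthogonal. Let $\phi_i\in\mathbb R^K$ be row $\theta_i$ of $\Pi^{-1/2}U$. Then
$$
A_{\theta_i\theta_j}=\phi_i^T\Lambda\phi_j,\qquad\mathbf E[\phi_i\phi_i^T\mid Z_i=\mathbf 1]=I,\qquad\|\phi_i\|_2^2=1/\pi_{\theta_i}.
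$$
Given $\theta$ and $Z$, the mean of $X_{ij}$ is $A_{\theta_i\theta_j}$ within a level, and $e^{-\beta_m}A_{\theta_i\theta_j}$ between levels $\mathbf 1$ and $z^{(m)}$. Let $v,v'$ be the averages of $\phi_i$ over $S,S'$. Then $\hat W_0$ has conditional mean $v^T\Lambda v'$. For $\ell\ge1$, averaging over the independent intermediate communities gives $e^{-2\beta_m}v^T\Lambda^{\ell+1}v'$. Take $w_a=v_av'_a$ and apply Cauchy–Schwarz. ∎

#### A.2.2 The Upper Bound

By (C2), the entries of $A$ lie in $[e^{-b}\sqrt d,e^b\sqrt d]$. Hence $|\lambda_a|\le e^b\sqrt d$ and $\lambda_1\ge\pi^TA\pi\ge e^{-b}\sqrt d$, so $\lambda\in\mathcal Y$. Also $e^b\sqrt d\le\omega^{4K+3}$ for large $n$, so $J$ is bounded.

*Proof of Lemma 1.* All expectations are conditional on $\mathcal F$. Let $F=p_\lambda p_y$.

**Step 1: Bias.** If $|\lambda_a|\ge\tau$, then $F(\lambda_a)=0$. Otherwise $|F(\lambda_a)|\le2^J$, since every root of $F$ has modulus at least $\tau$. By (2), the bias is at most $C\lambda_{(\tau)}$ for every $y$.

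**Step 2: Expansion.** We use a decomposition of Hoeffding's type [9]. Treat $S$ as an extra node, with $\phi_S=e^{-\beta_m}v$ and with $X_{Si}$ the average of $X_{ji}$ over $j\in S$. Treat $S'$ likewise. For $\ell\ge1$, $\hat W_\ell$ is the average of $X_{Si_1}X_{i_1i_2}\cdots X_{i_\ell S'}$ over transversals. Each link is a sum of signal terms and noise:
$$X_{ij}=\sum_a\lambda_a\phi_{ia}\phi_{ja}+\mathcal E_{ij}.$$
Given $\theta$, the noise variables of distinct links are independent and centered. Their variances are at most $Cn$ between reference nodes, and at most $C$ on links to $S$ or $S'$. All the vectors $\phi$ are bounded.

Multiply out the product along the path. At each intermediate node $i$ lying between two signal terms, with indices $a$ and $a'$, substitute
$$\phi_{ia}\phi_{ia'}=\mathbb I(a=a')+\big(\phi_{ia}\phi_{ia'}-\mathbb I(a=a')\big)$$
and multiply out again. In a given term, call an intermediate node *marked* if it touches a noise link or receives the centered summand. The terms with no marked node sum to $\mathbf E\hat W_\ell$.

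In any other nonzero term, the $R\ge1$ marked nodes cut the path into $R+1$ stretches. Each stretch is a single noise link or a run of signal links with a common index. Record this as a word $\sigma\in(\{*\}\cup[K])^{R+1}$, with $*$ denoting noise. Suppose $\sigma$ has $s$ noise stretches and $k$ runs, with indices $a_1,\dots,a_k$. If the runs have lengths $j_1,\dots,j_k$, the term equals
$$\lambda_{a_1}^{j_1}\cdots\lambda_{a_k}^{j_k}\,\Psi_\sigma.$$
Here $\Psi_\sigma$ is the product of the noise variables and the factors at the endpoints and marked nodes. It depends on $\sigma$ and the sequence of marked nodes, but not on the run lengths.

The restriction of a uniform transversal to any $R$ positions is a uniform transversal of length $R$. Let $\bar\Psi_\sigma$ be the average of $\Psi_\sigma$ over these. Summing over the boundedly many words with $1\le R\le J$, we obtain
$$
\hat W(\lambda,y)-\mathbf E\hat W(\lambda,y)=-\sum_\sigma\Gamma_\sigma\bar\Psi_\sigma,\tag{5}
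$$
where
$$
\Gamma_\sigma=\sum_{j_1,\dots,j_k\ge1}F_{s+j_1+\dots+j_k-1}\prod_{u=1}^k\lambda_{a_u}^{j_u}
=\frac1{2\pi\mathrm i}\oint\frac{F(x)}{x^s}\prod_{u=1}^k\frac{\lambda_{a_u}}{x-\lambda_{a_u}}\,dx.\tag{6}
$$
The contour is a large circle, and the second equality follows by expanding in powers of $1/x$. Only the coefficients $\Gamma_\sigma$ in (5) depend on $y$.

**Step 3: The random factors.** Suppose a node $i$ belongs to one transversal but not to another. The product of the two values of $\Psi_\sigma$ then has mean zero. Indeed, if $i$ touches a noise link, that noise variable occurs exactly once. Otherwise, the only factor involving $i$ is centered and independent of the rest.

The fraction of pairs of transversals with the same node set is at most $R!/N^R$. If $k'$ of the $R-1$ inner stretches are runs, then $\mathbf E\Psi_\sigma^2\le Cn^{R-1-k'}$. Since $k'\ge(k-2)_+$, Cauchy–Schwarz gives
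$$\|\bar\Psi_\sigma\|_{L^2}\le Cn^{-1/2}\,n^{-(k-2)_+/2}.\tag{7}$$

**Step 4: The coefficients.** We show that, uniformly in $y$,
$$|\Gamma_\sigma|\le C\tau^{2-2K}n^{(k-2)_+/2}.\tag{8}$$
If $h(\lambda_{a_u})\ge1$ and $2^{h(\lambda_{a_u})}\ge k$, cancel the factor $\lambda_{a_u}/(x-\lambda_{a_u})=-(1-x/\lambda_{a_u})^{-1}$ against a factor of $p_\lambda$. The multiplicities allow all these cancellations at once. Let $h$ be the largest value of $h(\lambda_{a_u})$ among the factors that remain, or zero if none remains. Then either $h=0$ or $k\ge2^h+1$.

Move the contour in (6) to $|x|=2\omega^h$, which encloses every remaining pole. On this circle, $x^{-s}$ and each remaining fraction have modulus at most one. Thus
$$
|\Gamma_\sigma|\le2\omega^h\prod_{\rho}\big(1+2\omega^h/|\rho|\big)^{2^{h(\rho)}},
$$
where $\rho$ ranges over the at most $2K$ coordinates of $\lambda$ and $y$ with $|\rho|\ge\tau$. Writing $g=h(\rho)$, we bound each factor as follows.

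- If $g>h$, then $|\rho|>\omega^h$, and the factor is at most $C$.
- If $1\le g\le h$, the factor is at most $C\omega^{(h-g+1)2^g}\le C\omega^{2^h}$.
- If $g=0$, the factor is at most $3\omega^h/|\rho|$.

The coordinates $\lambda_1$ and $y_1$ are at least $e^{-b}\sqrt{d_0}$. The factors $1/|\rho|$ therefore multiply to at most $C\tau^{2-2K}$. This proves (8) when $h=0$. When $h\ge1$,
$$|\Gamma_\sigma|\le C\tau^{2-2K}\omega^{(2K+1)2^h}=C\tau^{2-2K}n^{2^h/4},$$
and (8) follows from $2^h/4\le(2^h-1)/2\le(k-2)/2$.

Combining (5), (7) and (8) with Step 1 proves the lemma. ∎

*Proof of Theorem 1.* By (C3), the size condition in Lemma 1 fails with probability at most $Ce^{-cn}$. This event is negligible because $|\hat\beta_m-\beta_m|\le2b$.

Off this event, condition on $\mathcal F$ and put $W_0=\mathbf E[\hat W_0\mid\mathcal F]$. Both $W_0$ and $W^*$ are at least $c\sqrt d$, and $\operatorname{Var}(\hat W_0)\le Cn/(|S||S'|)\le C/n$. Let
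$$D=\max\big(|\hat W_0/W_0-1|,\ |\hat W^*/W^*-1|\big).$$
By (3) and Lemma 1, $\|D\|_{L^2}\le Cd^{-1/2}(\lambda_{(\tau)}+\tau^{2-2K}n^{-1/2})$. If $D\le1/2$, then (1) gives $|\hat\beta_m-\beta_m|\le2D$. Otherwise $|\hat\beta_m-\beta_m|\le2b\le4bD$. ∎

#### A.2.3 Matching Tree Densities

*Proof of Theorem 2.* Primes refer to the second model. Steps 1 and 2 apply to each model under its own law.

**Step 1: Posterior correlations are small.** Let $\gamma$ be the supremum of $I(x_i;x_k\mid Y_E)$ over all $i\ne k$, all $E$, and all product distributions of the types. It is at most $\log|\mathcal X|$.

Fix one such choice, and let $Y_i=(Y_{ij})_{ij\in E}$. The type $x_i$ is independent of the other types and $Y_{E-i}$ taken together. Hence
$$
I(x_i;x_k\mid Y_E)\le I(x_i,Y_i;x_k\mid Y_{E-i})=I(Y_i;x_k\mid x_i,Y_{E-i}).
$$
Apply Fact 1 conditionally on $(x_i,x_k,Y_{E-i})$, with $u_j=H(x_i,x_j)$ and $\bar u_j=\mathbf E[u_j\mid x_i,Y_{E-i}]$. Since $\bar Q$ does not depend on $x_k$, the last mutual information is at most $\mathbf E\,\mathrm{KL}(Q\|\bar Q)$.

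By Pinsker's inequality, each squared difference of means with $j\ne k$ has expectation at most $2\gamma$. The same holds for each squared covariance with $j\ne l$, since fixing $x_k$ leaves a product distribution of types. The remaining terms are bounded by constants. Taking the supremum gives $\gamma\le C\varepsilon^2(\gamma+1/n)$. For small $\varepsilon_0$, it follows that
$$\gamma\le1/n.\tag{9}$$

**Step 2: Approximating the posterior.** For $s\in[0,1]$, define distributions on $\mathcal X$ by $q_i^{0,E}=\nu_{z_i}$ and
$$
q_i^{D+1,E}(x;s)\propto\nu_{z_i}(x)\prod_{j:\,ij\in E}\big(1+\delta\xi_{ij}\,g_j(x;s)\big),\qquad
g_j(x;s)=s\sum_yH(x,y)\,q_j^{D,E-i}(y;s).
$$
Note that $|g_j|\le1$ and that $g_j$ is a function of $Y_{E-i}$. Let $\mu_i^E$ be the posterior of $x_i$ given $Y_E$, and put
$$e_D=\max_{i,E}\mathbf E\|\mu_i^E-q_i^{D,E}(\cdot\,;1)\|_1^2.$$

Condition on $Y_{E-i}$. Let $Q_x$ be the law of $Y_i$ given $x_i=x$, and let $\bar Q_x$ be the product law with $\bar u_j=g_j(x;1)$. Bayes' rule gives $\mu_i^E$ when applied to $Q_x$, and $q_i^{D+1,E}(\cdot\,;1)$ when applied to $\bar Q_x$. By the chain rule, the expected divergence between these posteriors is at most $\mathbf E\,\mathrm{KL}(Q_{x_i}\|\bar Q_{x_i})$. Fact 1, (9) and Pinsker's inequality now give
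$$e_{D+1}\le C\varepsilon^2e_D+C/n.$$
Since $e_0\le4$, we have $e_{r-1}\le C(\varepsilon^{2r-2}+1/n)$.

For a pair $ij\notin E$, define the prediction
$$f_{ij}^E(s)=\sum_{x,y}H(x,y)\,q_i^{r-1,E}(x;s)\,q_j^{r-1,E}(y;s)\in[-1,1].$$
By (9), the joint posterior of $(x_i,x_j)$ is within mean squared $\ell_1$ distance $2/n$ of the product of its marginals. Therefore
$$
\mathbf E\big(\mathbf E[H(x_i,x_j)\mid Y_E]-f_{ij}^E(1)\big)^2\le C(\varepsilon^{2r-2}+1/n).\tag{10}
$$

**Step 3: Derivatives in $s$.** In Steps 3 and 4, all norms are taken under $P$, and $q$ may be built from either model. We claim that, for all $D$, $k\ge0$ and $p\ge2$, uniformly in the other arguments,
$$\|\partial_s^kq_i^{D,E}(x;s)\|_{L^p}\le C_{D,k,p}\,\varepsilon^k.\tag{11}$$
This is clear if $D=0$ or $k=0$. Assume it at depth $D$, so that $\|\partial_s^kg_j\|_{L^p}\le C\varepsilon^{k-1}$ for $k\ge1$. Let
$$\ell(x;s)=\sum_j\log(1+\delta\xi_{ij}g_j(x;s)).$$
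Since $|\delta\xi_{ij}g_j|\le1/2$, the chain rule gives, for $k\ge1$,
$$
\Big|\partial_s^k\ell-\delta\sum_j\xi_{ij}\partial_s^kg_j\Big|
\le C\delta^2\sum_j\xi_{ij}^2|\partial_s^kg_j|
+C\sum_{a=2}^k\ \sum_{\substack{k_1+\dots+k_a=k\\k_u\ge1}}\delta^a\sum_j|\xi_{ij}|^a\prod_{u=1}^a|\partial_s^{k_u}g_j|.
$$
By Hölder's inequality, the last product has norm at most $C\varepsilon^{k-a}$. Fact 2 then yields $\|\partial_s^k\ell\|_{L^p}\le C\varepsilon^k$.

Now $q_i^{D+1,E}\propto\nu_{z_i}e^\ell$. Its partial derivatives of every order with respect to the values of $\ell$ are polynomials in its own entries, and so are bounded. The chain rule and Hölder's inequality give (11) at depth $D+1$.

**Step 4: Taylor coefficients at $s=0$.** For a colored forest $T$ with one distinguished vertex, let $t_x(T)$ be its density with the type of that vertex fixed at $x$. An *expression of order $k$* is a sum $\sum_T\zeta_T\,t_x(T)$ over boundedly many such forests with $k$ edges. Its coefficients $\zeta_T$ must be functions of $Y_E$ that are the same for both models, with $\|\zeta_T\|_{L^p}\le C_p\varepsilon^k$ for every $p$.

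Orders add under multiplication, which identifies the distinguished vertices. Averaging over $x\sim\nu_{z_i}$ preserves the order, with a new isolated vertex serving as the distinguished one.

We claim that the coefficient of $s^k$ in $q_i^{D,E}(x;s)$ is $\nu_{z_i}(x)$ times an expression of order $k$. This is clear at depth zero. Assume it at depth $D$. The coefficient of $s^k$ in $g_j$ is obtained by joining a new distinguished vertex to the old one in forests with $k-1$ edges. It thus involves forests with $k$ edges, whose coefficients are functions of $Y_{E-i}$ with norms at most $C\varepsilon^{k-1}$. The same holds for $g_j^a$, with the bound $C\varepsilon^{k-a}$. Applying Fact 2 to
$$\ell=\sum_{a\ge1}\frac{(-1)^{a+1}}a\,\delta^a\sum_j\xi_{ij}^a\,g_j^a$$
shows that the coefficient of $s^k$ in $\ell$ has order $k$. As $\ell(x;0)=0$, expanding $e^{\ell(x)}/\sum_y\nu_{z_i}(y)e^{\ell(y)}$ proves the claim at depth $D+1$.

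It follows that the coefficient of $s^k$ in $f_{ij}^E$ is $\sum_T\zeta_T\,t(T)$, summed over forests with $k+1$ edges. The $\zeta_T$ are common to both models and satisfy $\|\zeta_T\|_{L^2}\le C\varepsilon^k$. A forest density is a product of tree densities, each bounded by one, so $|t(T)-t'(T)|\le C\sum_{l\le k+1}\Delta_l$. Expand both predictions to degree $r-2$, and bound the integral remainders by (11). This gives
$$
\|f_{ij}^E(1)-f_{ij}'^E(1)\|_{L^2(P)}\le C\Big(\varepsilon^{r-1}+\sum_{k=1}^{r-1}\varepsilon^{k-1}\Delta_k\Big).\tag{12}
$$

**Step 5: Revealing the edges.** Order the pairs. Let $\tilde P$ generate each $Y_{ij}$ in turn with probability $\alpha(1+\delta f_{ij}'^E(1))$, where $E$ is the set of earlier pairs. For $u,u'\in[-1,1]$, the divergence between Bernoulli laws with means $\alpha(1+\delta u)$ and $\alpha(1+\delta u')$ is at most $8\varepsilon^2(u-u')^2/n$. The chain rule, (10) and (12) therefore give
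$$
\mathrm{KL}(P'\|\tilde P)\le C(\varepsilon^2+n\varepsilon^{2r}),\qquad
\mathrm{KL}(P\|\tilde P)\le C\Big(\varepsilon^2+n\varepsilon^{2r}+n\Big(\sum_{k<r}\varepsilon^k\Delta_k\Big)^2\Big).
$$
Pinsker's inequality and the triangle inequality complete the proof. ∎

#### A.2.4 The Lower Bounds

In the constructions below, a node's type includes its level, so that kernels may depend on levels.

*Proof of Proposition 2.* The sum defining $H_0$ telescopes at $\varphi'=0$ and at $\varphi'=\pi$:
$$
H_0(\varphi,0)=c_1+\tfrac12(-1)^K(c_K-c_{K-1}),\qquad H_0(\varphi,\pi)=c_1-\tfrac12(c_K+c_{K-1}).
$$
Since $K+(K-1)=r$, the angles of Model I satisfy $c_K=c_{K-1}$, and those of Model II satisfy $c_K=-c_{K-1}$. On the respective sets of angles, it follows that
$$G(\varphi,0)=(1-\delta)(1+\delta c_1),\qquad G(\varphi,\pi)=(1+\delta)(1+\delta c_1).$$
In particular, $G(0,0)=G(\pi,\pi)=1-\delta^2$. Edge probabilities are $\alpha G$ within a level and $\alpha e^{-\beta}G$ between levels. In both models they therefore equal $\alpha(1+\delta\tilde H)$, where
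$$
\tilde H=\begin{cases}2H_0-c_1-c_1'-\delta c_1c_1'&\text{within level 1},\\ c_1&\text{between levels, with }\varphi\text{ the angle at level 1},\\-\delta&\text{within level 2}.\end{cases}
$$
Since $|\tilde H|\le4K$, these are kernel models with $H=\tilde H/(4K)$.

Expand $\tilde H$ on each edge of a tree in the functions $e^{\mathrm i(a\varphi+a'\varphi')}$. The frequencies at the two ends have moduli at most $K$, and these moduli differ by at most one. The frequency at a level-2 end is zero. The coefficients of the expansion are the same in both models.

In a given term, a level-1 vertex with total frequency $f$ contributes zero unless $r$ divides $f$. In that case it contributes $1$ in Model I and $(-1)^f$ in Model II. It thus suffices to show that if every total frequency is a multiple of $r$, then every total frequency is zero.

The tree has at most $2K-1$ vertices. Root it at a centroid, so that the subtree of each nonroot vertex $v$ has $n_v\le K-1$ vertices. We show, by induction from the leaves, that the total at $v$ is zero and that the edge above $v$ has frequency of modulus at most $n_v$ at the parent.

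The edges from the children contribute at most $n_v-1\le K-2$ in modulus at $v$, and the edge above contributes at most $K$. The total has modulus less than $r$, so it is zero. Hence the edge above has frequency of modulus at most $n_v-1$ at $v$, and at most $n_v$ at the parent. Finally, the total at the root has modulus at most $2K-2<r$, so it too is zero. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1. For the lower bound, let $Z_i$ be uniform on $\{1,2\}^M$. Use $Z_{im}$ as the level in Models I and II, let the angles depend on no other covariate, and set the other coefficients to zero. Take $r=2K-1$ and
$$\delta=c\,d^{-1/2}n^{-1/(2r)}.$$
Both models lie in $\mathcal P$ for large $n$, because $B,\beta\to0$ and every probability in (C3) is at least $2^{-M}/r>\eta$.

Apply Theorem 2 conditionally on $Z$, with $\varepsilon=4Kc\,n^{-1/(2r)}$. By Proposition 2, $\Delta_k=0$ for $k<r$. For small $c$, the two laws of $(Y,Z)$ are therefore within $1/4$ in total variation. Their values of $\beta_m$ differ by at least $2\delta$.

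For fixed $n$, these laws are continuous in the parameters. We may thus perturb $B$ and $\mathbf P_{\theta Z}$ within $\mathcal P$ to obtain full rank and positivity, keeping the distance at most $1/2$. Any test between the two laws then has error probabilities summing to at least $1/2$. Consequently, under one of the models, any estimator errs by at least $\delta$ with probability at least $1/4$. ∎

*Proof of Theorem 4.* (a) The models in (4) are ACSBMs with $\mathbf P_{\theta Z}\ge1/8$ and $e^\beta=(1\mp\delta/4)/(1\pm\delta/4)$. Their values of $\beta$ differ by at least $\delta$. Their edge probabilities are $\alpha(1+\delta H_\pm)$, where
$$H_\pm=\pm\frac{xx'-\bar x_z\bar x_{z'}}{1\pm\delta\bar x_z\bar x_{z'}}.$$
These kernels are bounded by 2, so Theorem 2 applies after rescaling. All one-edge densities vanish, giving $\Delta_1=0$. Since $H_+=-H_-+O(\delta)$, we have $\Delta_2\le C\delta\le C\varepsilon$. With $r=3$, the total variation distance is at most $C(\varepsilon+\sqrt n\,\varepsilon^3)$. Take $\delta=c\,d^{-1/2}n^{-1/6}$ and argue as for Theorem 3.

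(b) We use the independence of homomorphism counts, following [8, 7]. List the isomorphism classes $T_1,\dots,T_R$ of colored trees with between 1 and $r-1$ edges, ordered by their number of edges $|T_a|$. Let $\mathcal X$ be the disjoint union of their vertex sets, and let $\chi(x)$ be the color of $x$. For $y\in\mathbb R^R$, let $H_y$ equal $y_a$ on the edges of $T_a$ and zero elsewhere.

Let $\nu_z$ be uniform on the vertices of color $z$. The tree densities of $(\nu,H_y)$ are
$$\Phi_a(y)=C_a\sum_{a'}\hom(T_a,T_{a'})\,y_{a'}^{|T_a|},$$
where $C_a>0$ and $\hom$ counts color-preserving homomorphisms.

The image of such a homomorphism is a tree on the list. The matrix $\hom$ is therefore the product of the matrix counting surjections between listed trees and the matrix counting subtrees isomorphic to a listed tree. Both are triangular with positive diagonal. Hence the Jacobian of $\Phi$ is invertible at $y^\circ=(1,\dots,1)$.

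Now take $\mathcal X$ as the set of communities, and let $Z_i$ be uniform. Given $Z_i=z$, draw $\theta_i$ from $(1-\rho)\nu_z+\rho\nu_{3-z}$. For $\sigma\in\{0,1\}$, use the edge probabilities
$$
\alpha\,(1+\delta H_y(x,x'))\,(1+\sigma\delta)^{\mathbb I(z=z')-\mathbb I(\chi(x)=\chi(x'))}.
$$
This is an ACSBM with $\beta=\log(1+\sigma\delta)$. Write these probabilities as $\alpha(1+\delta\tilde H)$. The tree densities of $\tilde H$ extend smoothly in $(y,\rho,\delta)$ to a neighborhood of $(y^\circ,0,0)$. When $\rho=0$, they equal $\Phi(y)$ for both values of $\sigma$.

By the implicit function theorem, for all small $\rho$ and $\delta$ we can choose $y=y_\sigma(\rho,\delta)$ near $y^\circ$ so that the densities equal $\Phi(y^\circ)$. Fix such a $\rho\in(0,1/2)$, and set $K=|\mathcal X|$ and $\eta=\rho/(2K)$. The two kernels are uniformly bounded, so Theorem 2 applies after a common rescaling, with $\Delta_k=0$ for all $k<r$. Take $\delta=c\,d^{-1/2}n^{-1/(2r)}$ and conclude as before. ∎
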